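# How Many Samples Do Skip Connections Save? A Finite-Width Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernels of infinitely wide ReLU feedforward networks degenerate with depth, while those of residual networks do not. It has been unclear whether this gap survives at finite width, where hidden layers can learn features. We answer this question for networks whose layers are all trained by posterior sampling. On high-dimensional data with a linear margin, a feedforward network of width $m$ and depth $L$ has sample complexity
$$\min\{L^3,\ m/L+\sqrt m\}+L/m$$
up to powers of $\log L$. A residual network needs $O(1)$ samples. Thus the kernel prediction holds only up to depth $m^{1/4}$, and between depths $m^{1/4}$ and $m^{1/2}$ additional layers help. No width closes the gap: the best width is about $L^{2/3}$, and it still requires about $L^{1/3}$ samples. The lower bound holds for every target and at every time of Langevin training.

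## 1 Introduction

Adding layers to a feedforward network (FFNet) eventually makes it worse, whereas a residual network (ResNet) tolerates hundreds of layers [1]. Huang, Wang, Tao and Zhao [2] proposed an explanation through the neural tangent kernel (NTK). When the width and then the depth go to infinity, the normalized NTK of a ReLU FFNet tends to $1/4$ on every pair of distinct inputs. The NTK of a properly scaled ResNet remains informative.

One line of research has refined this picture with convergence rates, spectra and other residual scalings [3–7]. These works take the width to infinity first, which freezes the hidden representations. They leave open whether a finite FFNet can escape the degeneracy by adapting its features.

A second line studies finite width at initialization. Norms of activations fluctuate on the scale $L/m$ [8], and angles between inputs depart from their infinite-width values [9, 10]. Matzberger and Prochno [11] determine how depth limits the recovery of an input from noisy activations when the weights are known. These results concern typical random weights. Training selects atypical ones.

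A third line studies Bayesian networks, whose generalization is governed by the prior probability of accurate predictors [12, 13]. Posteriors at large depth and width have been analyzed for linear networks [14] and for activations shaped to be nearly linear [15]. For ordinary ReLU networks, Peleg and Hein [16] found experimentally that depth harms randomly sampled and SGD-trained networks alike.

We determine the sample complexity of posterior sampling for the two architectures of [2], at all depths and all widths above a constant. For the ResNet it is bounded. For the FFNet it is, up to logarithmic factors,
$$\Psi(m,L)=\Psi_0(m,L)+\frac Lm,\qquad \Psi_0(m,L)=\min\Big\{L^3,\ \frac mL+\sqrt m\Big\}.\tag{1}$$
Finite width therefore reduces the cost of depth from $L^3$ to as little as $L^{1/3}$, but no further.

The closest result is that of Yu et al. [7]. They prove non-learnability for the limiting kernel of unscaled ResNets, and minimax rates for sufficiently wide scaled ones. Our bounds take no limit, and they match in regimes where the hidden layers adapt. The learner also differs: we study posterior sampling and Langevin dynamics instead of gradient flow.

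We use the Gaussian conditioning technique found in [2, 17], coupling by a change of measure [18, 19], and standard PAC-Bayes arguments [20, 21]. The main new ingredient is a coupling that contracts at the exact rate given by the ReLU kernel, with exponentially high probability.

**Notations.** We write $\sigma(z)=\sqrt2\max(0,z)$ and $[z]=\max(-1,\min(1,z))$. The standard normal distribution function is $\Phi$. We fix $\epsilon\in(0,1/2)$. Positive constants $c,C$ may change from line to line, and depend only on $\epsilon$ and on the parameters $\delta,\kappa$ below.

## 2 Background

**Feedforward Networks.** For $x\in\mathbb S^{D-1}$, the FFNet of [2] is
$$x_0=x,\qquad x_j=\sigma(W_jx_{j-1})/\sqrt m\quad(1\le j\le L),\qquad f(x)=v^\top x_L.$$

**Residual Networks.** With $\alpha=L^{-\gamma}$ and $\gamma\ge1/2$, the ResNet is
$$x_0=Ax/\sqrt m,\qquad x_j=x_{j-1}+\frac{\alpha}{m}V_j\,\sigma(W_jx_{j-1}),\qquad f(x)=v^\top x_L.$$
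All hidden layers have width $m$. Under the initialization $\mathbb P$, all weights are independent $\mathcal N(0,1)$ variables.

**Data.** The label $y\in\{\pm1\}$ is balanced, and $\mu_\pm$ are the laws of $x$ given $y=\pm1$. Lower bounds use only the first assumption below, and upper bounds use only the second.

**Assumption 1.** For every subspace $U$ of dimension at most $N$, the probability that $\mathrm{dist}(x,U)<\delta$ is at most $1/N$.

**Assumption 2.** There is a unit vector $w$ with $y\langle w,x\rangle\ge\kappa>0$ almost surely.

For example, let $x=\kappa yw+\sqrt{1-\kappa^2}\,z$, where $\kappa<1$ and $z$ is uniform on the unit sphere of $w^\perp$. Both assumptions then hold with $N$ proportional to $D$.

**Posterior Sampling.** The risk is $R(f)=\mathbb E_{x,y}(y-[f(x)])^2$, so the zero predictor has risk $1$. Clipping only decreases the loss, so our lower bounds also apply to the usual squared risk. Given $n$ independent samples, the Gibbs posterior on all the weights is
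$$d\pi\ \propto\ \exp\Big(-\frac14\sum_{i=1}^n\big(y^{(i)}-[f(x^{(i)})]\big)^2\Big)\,d\mathbb P .$$
Its sample complexity is described by
$$H(r)=-\log\mathbb P\big(R(f)\le r\big).$$
The next proposition makes this precise. It collects known arguments [20, 21].

**Proposition 1.**

1. *A draw from $\pi$ has expected risk at most $2r+7H(r)/n$.*
2. *A draw from $\pi$ has risk at most $r$ with probability at most $e^{n-H(r)}$. The same holds at every time for any Markov process that starts from $\mathbb P$ and leaves $\pi$ invariant, such as Langevin dynamics with weight decay.*
3. *Any law $Q$ on the weights with $Q(R\le r)\ge1/2$ satisfies $H(r)\le2\,\mathrm{KL}(Q\|\mathbb P)+2\log2$.*

## 3 Sample Complexity of Deep Networks

We write $H_{\rm FF}$ and $H_{\rm Res}$ for the two architectures. Complete proofs are in the appendix.

### 3.1 Feedforward Networks

Our first theorem bounds the cost of any nontrivial accuracy, for any target.

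**Theorem 1.** *Under Assumption 1, for all $m,L\ge1$,*
$$H_{\rm FF}(1-\epsilon)\ \ge\ c\Big(\min\Big\{N,\frac{\Psi_0(m,L)}{\log^2(2L)}\Big\}+\frac Lm\Big).$$

The second shows that nearly the same cost suffices for high accuracy.

**Theorem 2.** *Under Assumption 2, for all $m\ge C$ and $L\ge1$,*
$$H_{\rm FF}(\epsilon)\ \le\ C\Big(\Psi_0(m,L)\log^4(2L)+\frac Lm\Big).$$

*Proof Sketch of Theorem 2.* At layer $j$ the label survives in one direction, with amplitude $j^{-3/2}$. Reading it at the output costs relative entropy $L^3$. Alternatively, we can amplify it by a polynomial factor over $\ell$ hidden layers, at cost about $m/\ell$. Finite-width noise overwhelms the signal at depth $\sqrt m$, so we take $\ell\approx\min\{L,\sqrt m\}$. Each later layer costs $O(1/m)$. ∎

For large depth, Theorem 1 rests on the following statement: beyond depth $\sqrt m$, the representation of a new input reveals almost nothing about which input it is.

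**Theorem 3.** *There are constants $C_1,c_1$ such that the following holds for $m\ge C$, with $J=2\lceil C_1\sqrt m\rceil$ and $k=\lfloor c_1\sqrt m/\log^2m\rfloor$. Fix at most $k$ reference inputs, and let $x,x'\in\mathbb S^{D-1}$ have distance at least $\delta$ from their span. Condition on the preactivations of the reference inputs in layers $1,\dots,J$. The total variation distance $T$ between the conditional laws of $x_J/\|x_J\|$ and $x'_J/\|x'_J\|$ satisfies*
$$\mathbb E(T-\epsilon)_+\le e^{-k}.$$

Here $0/0=0$.

*Proof Sketch of Theorems 1 and 3.* The part of an activation orthogonal to the reference activations enters the next layer as fresh Gaussian noise, of size $1/j$ at layer $j$. We drive $x$ and $x'$ with the same noise. The distance between them then falls like $j^{-3/2}$, except with probability about $e^{-m/j}$. This gives the terms $L^3$ and $m/L$.

Merging the two trajectories over $j$ more layers costs relative entropy $m/j^2$, which gives Theorem 3. Revealing test points one at a time turns these estimates into a bound on $H_{\rm FF}$. The term $L/m$ comes from the decay of norms. ∎

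**Remark 1.** Theorem 3 also applies to noiseless training. Freeze the first $J$ layers and train the others by any method that sees only the labels and the layer-$J$ features of $n\le\min\{k,N\}$ samples. Under Assumption 1, the expected classification error is at least $1/2-\epsilon-e^{-k}-4/N$.

One might blame Theorem 1 on a poor choice of weight variances. The next result concerns only the sign of $f$. It is therefore unchanged by rescaling any layers, or by normalizing activations to unit length.

**Theorem 4.** *Let $\mathrm{err}(f)$ be the probability that $yf(x)\le0$. Under Assumption 1, for all $m,L\ge1$, the FFNet satisfies*
$$-\log\mathbb P\Big(\mathrm{err}(f)\le\frac12-\epsilon\Big)\ \ge\ c\Big(\min\Big\{N,\frac{\min\{L,\sqrt m\}}{\log^2(2L)}\Big\}+\frac Lm\Big).$$

### 3.2 Residual Networks

Skip connections carry the signal direction to the output at no cost.

**Theorem 5.** *Under Assumption 2 there is an absolute constant $C$ such that, for all $L\ge1$, $\gamma\ge1/2$ and $m\ge C/(\epsilon\kappa^2)$,*
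$$H_{\rm Res}(\epsilon)\le C/(\epsilon\kappa^2).$$

## 4 Deep Feedforward versus Residual Networks

We have $\Psi_0\le2m^{3/4}$ and $\Psi\ge L^{1/3}$, while $\Psi(\lceil L^{2/3}\rceil,L)=O(L^{1/3})$. The theorems therefore combine as follows.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and let $r\in[\epsilon,1-\epsilon]$.*

1. *If $m\ge C$ and $N\ge m^{3/4}$, then for every $L$,*
$$\frac{c\,\Psi(m,L)}{\log^2(2L)}\le H_{\rm FF}(r)\le C\,\Psi(m,L)\log^4(2L),\qquad H_{\rm Res}(r)\le C.$$
2. *If $N\ge L^{1/3}$, then $\inf_mH_{\rm FF}(r)$ equals $L^{1/3}$ up to the same factors.*

The FFNet has four regimes.

| Depth | Samples, up to logarithms | A cheapest way to become accurate |
|---|---|---|
| $L\le m^{1/4}$ | $L^3$ | Enlarge the output layer |
| $m^{1/4}\le L\le m^{1/2}$ | $m/L$ | Amplify the signal in all layers |
| $m^{1/2}\le L\le m^{3/2}$ | $\sqrt m$ | Amplify it in the first $\sqrt m$ layers |
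| $L\ge m^{3/2}$ | $L/m$ | Also offset its decay in later layers |

Only the first regime is visible when the width goes to infinity first. In the second, depth helps because more layers share the amplification. By Theorem 4, no choice of weight variances brings the cost of classification below $L^{1/3}$, up to logarithms.

## 5 Discussion

The advantage of ResNets identified in [2] persists at every width, but its size differs greatly from the kernel prediction.

Our results have three limitations. First, the lower bounds do not cover noiseless gradient descent on all layers. At infinite width, posterior sampling corresponds to the Gaussian process kernel instead of the NTK, so the exponents for gradient descent may differ. Second, the upper bounds concern the posterior itself and give no mixing time. Third, the bounds match only for high-dimensional data with a linear margin, and only up to logarithms.

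## A Preliminaries and Short Proofs

### A.1 Supporting Facts

**(F1)** A product of two sub-Gaussian variables is sub-exponential. Let $M$ be an average of $m$ i.i.d. centered variables with bounded sub-exponential norm. Then $\mathbb Ee^{qM}\le e^{Cq^2/m}$ for $|q|\le cm$. For $k\le m$, we have $|M|\le C\sqrt{k/m}$ with probability at least $1-2e^{-2k}$ [23, §2.7–2.8].

**(F2)** Let $Y$ have independent centered coordinates with $\mathbb Ee^{qY_i}\le e^{q^2\tau^2/2}$ for all $q$, and let $\Pi$ be an orthogonal projection of rank $d$. With an independent standard Gaussian vector $z$,
$$\mathbb Ee^{\|\Pi Y\|^2/(4\tau^2)}=\mathbb Ee^{\langle\Pi z,Y\rangle/(\sqrt2\tau)}\le\mathbb Ee^{\|\Pi z\|^2/4}=2^{d/2}.$$

**(F3)** For standard Gaussians $g,g'$ with correlation $\rho$, we have [22]
$$\mathbb E\sigma(g)\sigma(g')=\hat\sigma(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},\qquad\mathbb E\sigma'(g)\sigma'(g')=\hat\sigma'(\rho)=1-\frac{\arccos\rho}\pi.$$
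The function $\hat\sigma$ is increasing and convex, with $\hat\sigma(1)=1$ and $\hat\sigma(\rho)>\rho$ for $\rho<1$.

Define
$$\psi_s(g)=\mathbb E_{\xi\sim\mathcal N(0,1)}\,\sigma(g+s\xi),\qquad\varrho(s,s')=\big((1+s^2)(1+s'^2)\big)^{-1/2}.$$
By (F3) and homogeneity, with $\varrho=\varrho(s,s')$,
$$\mathbb E\psi_s(g)\psi_{s'}(g')=\hat\sigma(\varrho\rho)/\varrho.\tag{2}$$
Finally, let
$$K=\varrho(s,s),\qquad S(s)=\sqrt{\frac{1-\hat\sigma(K)}{\hat\sigma(K)}},\qquad c_*=\frac{\sqrt2}{3\pi}.$$

**Lemma 1.** *On $(0,2]$, the function $S$ is increasing and $cs\le S(s)\le s-cs^2$. Both $S(s)/s$ and $d\log S/d\log s$ equal $1-c_*s+O(s^2)$. For bounded $s,s'$,*
$$\hat\sigma'(\varrho(s,s'))=1-\sqrt{s^2+s'^2}/\pi+O(s^2+s'^2).$$
*If $0<s_0\le2$ and $0<s_{j+1}\le S(s_j)$, then*
$$s_j\le\frac C{j+1},\qquad c_*\sum_{i<j}s_i\le\log(j+1)+C.$$
*If $s_{j+1}=S(s_j)$ for all $j$, then also $c_*\sum_{i<j}s_i\ge\log(j+1)+\log s_0-C$.*

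*Proof.* The angle $\theta=\arccos K=\arctan(s\sqrt{2+s^2})$ is analytic in $s$, and $\hat\sigma(\cos\theta)=\cos\theta+\theta^3/(3\pi)+O(\theta^5)$. So $S(s)/s$ extends to a smooth positive function on $[0,2]$ with the stated expansion. It is below $1$ for $s>0$ because $\hat\sigma(K)>K$. The monotonicity of $S$ and the expansion of $\hat\sigma'$ follow from (F3).

Next, $1/s_{j+1}\ge1/s_j+c$ gives $s_j\le C/(j+1)$. Then $1/s_{j+1}\ge1/s_j+c_*-Cs_j$ gives $c_*s_j\le1/j+C\log(j+1)/j^2$ for $j\ge1$. In the equality case, $\log(s_0/s_j)=c_*\sum_{i<j}s_i+O(1)$. ∎

### A.2 Proof of Proposition 1

Let $\hat R$ be the empirical risk. For fixed weights, the loss divided by $4$ lies in $[0,1]$, so
$$\mathbb E\exp\Big(\frac n4\big((1-e^{-1})R-\hat R\big)\Big)\le1.$$
The variational formula for relative entropy gives
$$\frac n4(1-e^{-1})\,\mathbb E\,\mathbb E_\pi R\le\mathbb E\Big(\frac n4\mathbb E_\pi\hat R+\mathrm{KL}(\pi\|\mathbb P)\Big).$$
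The law $\pi$ minimizes the bracket. Comparing with $\mathbb P(\cdot\mid R\le r)$ bounds the right side by $nr/4+H(r)$, which proves part 1.

Write $d\pi=Z^{-1}e^{-n\hat R/4}d\mathbb P$. Then $\pi\le e^n\mathbb P$ and $\mathbb P\le Ze^n\pi$. A Markov kernel fixing $\pi$ preserves the second inequality, and $Ze^n\pi\le e^n\mathbb P$. This proves part 2.

Part 3 is the data processing inequality for the event $\{R\le r\}$. ∎

Since $R(f)$ is at most $4$ times the probability that $yf(x)<1$, part 3 and Markov's inequality give
$$Q(yf(x)<1)\le\epsilon/8\ \text{ for almost all }(x,y)\quad\Longrightarrow\quad H(\epsilon)\le2\,\mathrm{KL}(Q\|\mathbb P)+2.\tag{3}$$

### A.3 Proof of Theorem 5

Let $u=Aw/\sqrt m$. Then $\langle u,x_0\rangle$ has mean $\langle w,x\rangle$ and variance at most $2/m$. Also,
$$\mathbb E(\|x_j\|^2\mid A)=(1+\alpha^2)^j\|x_0\|^2\le e\|x_0\|^2.$$
The sequence $\langle u,x_j\rangle$ is a martingale whose increments have variance $\alpha^2\mathbb E(\|u\|^2\|x_{j-1}\|^2)/m\le3e\alpha^2/m$.

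Define $Q$ by shifting $v$ by $\Lambda u$. Then $\mathrm{KL}(Q\|\mathbb P)=\Lambda^2/2$ and
$$\mathbb E_Q\big(f(x)-\Lambda\langle w,x\rangle\big)^2\le11\Lambda^2/m+e.$$
Take $\Lambda^2=C/(\epsilon\kappa^2)$, and apply Chebyshev's inequality and (3). ∎

## B Proof of Theorem 3

### B.1 Notation and Main Idea

Fix at most $k$ reference inputs. Let $\mathbf H_j$ be the matrix of their preactivations in layer $j$, and let $U_j$ be the span of their activations. The span of the inputs is $U_0$.

A *state* at layer $j$ is a pair $(p,s)$ with $\|p\|=1$ and $s>0$. It represents the direction of $p+se$, where $e$ is a unit vector orthogonal to $p$ and $U_j$. Only inner products matter, so $e$ may lie in an additional dimension.

Fix $s_0\le\delta$ so small that $d\log S/d\log s\in[0,1]$ on $(0,6s_0]$. Since $(1+s_0^2)(1-\delta^2)\le1$, there is a unit vector $p_0$ whose projection on $U_0$ is $\sqrt{1+s_0^2}$ times that of $x$. So $(p_0,s_0)$ represents $x$. Define $(p_0',s_0)$ for $x'$ in the same way.

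For two states, put
$$r=\|p-p'\|,\qquad\beta=\log(s'/s),\qquad\Delta^2=r^2/s^2+C_0\beta^2,$$
where the absolute constant $C_0\ge1$ is chosen in Lemma 3. Given deterministic numbers $t_j\in[0,1]$, we pass from layer $j$ to layer $j+1$ in three steps.

1. **Steer.** Move $p'$ along a shortest arc towards $p$ so that $r$ becomes $(1-t_j)r$. Change $s'$ so that $\beta$ becomes $(1-t_j)\beta$. This multiplies $\Delta$ by $1-t_j$.

2. **Propagate.** With $W=W_{j+1}$ and a fresh $\xi\sim\mathcal N(0,I_m)$, set
$$h=Wp+s\xi,\qquad h'=Wp'+s'\xi.$$
Write $\sigma(h)/\sqrt m=a+b$, where $a=\psi_s(Wp)/\sqrt m$. Define $a',b'$ likewise.

3. **Decompose.** Let $\Pi$ project onto $U_{j+1}+\mathrm{span}(a,a')$. The new first state is
$$p_+=\frac{a+\Pi b}{\|a+\Pi b\|},\qquad s_+=\frac{\|b-\Pi b\|}{\|a+\Pi b\|},$$
and the second is defined likewise.

The new states represent the directions of $\sigma(h)$ and $\sigma(h')$. If they are undefined, or if $0<s_+\le2s_0$ or $|\beta_+|\le1$ fails, we *abort*. Both activation vectors then pass through the true later layers, without steering.

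Call the resulting law $P$. Let $(p^\circ,s^\circ)$ denote the second state before steering. Define $P'$ by multiplying $P$, at each step, by the ratio of the densities of $\mathcal N(Wp^\circ,(s^\circ)^2I)$ and $\mathcal N(Wp',s'^2I)$ at $h'$.

### B.2 Lemmas

**Lemma 2.** *The weights have the same law under $P$ and $P'$. Under $P$, the process $(\mathbf H_j,h_j/\|h_j\|)_j$ has the law it has in the true network with input $x$. Under $P'$, the same holds for $h'_j$ and $x'$.*

*Proof.* Given the past, the rows of $(\mathbf H_{j+1},Wp+s\xi)$ are i.i.d. centered Gaussian vectors. Their covariance is the Gram matrix of the reference activations and $p+se$. Up to a positive rescaling of the last column, this is the transition law of the true network.

Each density ratio has conditional mean one given the past and all weights. So under $P'$, the matrix $W_{j+1}$ is still standard Gaussian and independent of the past. Moreover, $h'=Wp^\circ+s^\circ\xi'$ with a fresh standard Gaussian $\xi'$. The same argument applies. ∎

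Let $\vartheta=k\log m/m$. We call $\zeta$ a *fluctuation* if $\zeta=M+O(\vartheta)$ outside an event of conditional probability $Ce^{-2k}$, where, given the past, $M$ is an average as in (F1).

Suppose $\vartheta$ is small. By (F1), a product of two fluctuations is $O(\vartheta)$ outside such an event. So fluctuations are preserved by smooth functions vanishing at $0$, and by linear combinations with bounded coefficients determined by the past.

**Lemma 3.** *Suppose $\vartheta\le c$, and the states after steering satisfy $s\le2s_0$ and $|\beta|\le1$. Then, outside an event of conditional probability $Ce^{-2k}$,*
$$\log s_+=\log S(s)+\zeta_1,\qquad\log s'_+=\log S(s')+\zeta_2,$$
$$\Delta_+^2\le\Delta^2\exp\big(-c_*s+Cs(s+|\beta|)+\zeta_3\big),$$
*where $\zeta_1,\zeta_2,\zeta_3$ are fluctuations.*

*Proof.* Equal states remain equal, so for the last claim we may assume $\Delta>0$. The symbol $\zeta$ denotes a fluctuation that may change at each occurrence.

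**Step 1. Inner products.** Let $g=Wp$ and $g'=Wp'$. Since $\sigma$ is Lipschitz,
$$\sqrt m|a_i|\le C(|g_i|+1),\qquad\sqrt m|b_i|\le Cs(|\xi_i|+1),$$
$$\sqrt m\big(|a_i-a_i'|+|b_i-b_i'|\big)\le C\big(|g_i-g_i'|+s|\beta|(|\xi_i|+1)\big).$$
Here $g_i-g_i'\sim\mathcal N(0,r^2)$ and $r\le s\Delta$. By (F1), each inner product among
$$a,\quad a',\quad\frac bs,\quad\frac{b'}s,\quad\frac{a-a'}{s\Delta},\quad\frac{b-b'}{s\Delta}$$
differs from its mean by a fluctuation.

**Step 2. Projections.** Given $W$, the projection $\Pi$ is fixed and has rank at most $k+2$. Each of $b$, $b'$ and $b-b'$ then has independent centered coordinates. We claim that, with probability $1-Ce^{-2k}$,
$$\|\Pi b\|^2+\|\Pi b'\|^2\le Cs^2\vartheta,\qquad\|\Pi(b-b')\|^2\le Cs^2\Delta^2\vartheta.\tag{4}$$
The first bound follows from (F2).

For the second, put $z_i=(g_i-g_i')/r$, with $z_i=0$ if $r=0$. Apply (F2) to the part of $b-b'$ on the coordinates with $|z_i|\le4\sqrt{\log m}$. The remaining part has squared norm at most $Cs^2\Delta^2Y/m$, where
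$$Y=\sum_i(z_i^2+\xi_i^2+1)\,\mathbf 1\{|z_i|>4\sqrt{\log m}\}.$$
Since $\mathbb Ee^{Y/4}\le(1+Cm^{-4})^m\le C$, we have $Y\le8k$ with probability $1-Ce^{-2k}$. This proves (4).

**Step 3. Noise levels.** We have $s_+^2=B/A$, where
$$A=\|a\|^2+2\langle a,b\rangle+\|\Pi b\|^2,\qquad B=\|b\|^2-\|\Pi b\|^2.$$
By (2),
$$\bar A:=\mathbb E\|a\|^2=\hat\sigma(K)/K\ge1,\qquad\bar B:=\mathbb E\|b\|^2=\bar AS(s)^2.$$
Steps 1 and 2 give $A/\bar A=1+\zeta$ and $B/\bar B=1+\zeta$, and likewise for the primed quantities. This proves the first two claims.

For differences, use $\|b\|^2-\|b'\|^2=\langle b-b',b+b'\rangle$, the same identity after projection, and $|\log(\bar B/\bar B')|\le C|\beta|$. Steps 1 and 2 then give $B/\bar B-B'/\bar B'=\Delta\zeta$. The same argument applies to $A$. Taking logarithms multiplies these differences by $1+O(\sqrt\vartheta)$. By Lemma 1,
$$\beta_+=\big(1-c_*s+O(s(s+|\beta|))\big)\beta+\Delta\zeta.\tag{5}$$

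**Step 4. Distance.** Since $\langle p,p'\rangle=1-r^2/2$, formula (2) and convexity give
$$\mathbb E\|a-a'\|^2\le\hat\sigma'(\varrho(s,s'))\,r^2+\mathbb E\big(\psi_s(g_1)-\psi_{s'}(g_1)\big)^2.$$
The derivative $\partial_s\psi_s(g_1)=\sqrt2\,\Phi'(g_1/s)$ has second moment at most $Cs$. So the last term is at most $Cs^3\beta^2$. By Lemma 1, the coefficient of $r^2$ is $1-3c_*s+O(s(s+|\beta|))$.

Nonzero vectors satisfy $\big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\big\|^2\le\frac{\|z-z'\|^2}{\|z\|\|z'\|}$. Therefore
$$r_+^2\le\frac{\|a-a'\|^2+2\langle a-a',b-b'\rangle+\|\Pi(b-b')\|^2}{\sqrt{AA'}}.$$
The middle term has mean zero. Divide by $s_+^2=S(s)^2(1+\zeta)$ and use Steps 1–3:
$$\frac{r_+^2}{s_+^2}\le\big(1-c_*s+Cs(s+|\beta|)\big)\frac{r^2}{s^2}+C's\beta^2+\Delta^2\zeta.$$
Here $C'$ is absolute and does not depend on $C_0$. By (5),
$$\beta_+^2\le\big(1-2c_*s+Cs(s+|\beta|)\big)\beta^2+\Delta^2\zeta.$$
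Choose $C_0=\max\{1,C'/c_*\}$, add $C_0$ times the second inequality to the first, and use $1+z\le e^z$. ∎

We now iterate over $J$ layers, assuming
$$C_2\log(2J)\le k\le\frac{c_2\,m}{J\log^2m},\tag{6}$$
where $C_2$ is large and $c_2$ is small. Consider a sequence of $J$ fluctuations. By (F1) and the maximal inequality for exponential supermartingales, with probability $1-CJe^{-2k}$ all its partial sums are bounded in absolute value by
$$\eta_*=C\big(\sqrt{kJ/m}+J\vartheta\big)\le C\sqrt{c_2}/\log m.\tag{7}$$

**Lemma 4.** *Under (6), with $P$-probability at least $1-e^{-k}/4$, the construction does not abort and, for all $j\le J$,*
$$s_j\le\frac C{j+1},\qquad\Delta_j^2\le\frac C{j+1}\prod_{i<j}(1-t_i)^2.$$

*Proof.* Work on the event that Lemma 3 and (7) hold up to and including the first aborting step, if there is one. Let $s_j^*$ be the iterates of $S$ from $s_0$.

By the mean value theorem, $d_j=\log(s_j/s_j^*)$ obeys $d_{j+1}=\omega_jd_j+\zeta_{1,j}$ with $\omega_j\in[0,1]$ and $d_0=0$. So $d_j$ is a sum of fluctuations with monotone weights in $[0,1]$. Summation by parts gives $|d_j|\le2\eta_*$. The same argument gives $|\beta_j|\le4\eta_*$. Hence no step aborts.

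Since $\eta_*\log(2J)\le C$, Lemma 1 yields $s_j\le C/(j+1)$ and
$$c_*\sum_{i<j}s_i\ge\log(j+1)-C,\qquad\sum_{i<j}s_i(s_i+|\beta_i|)\le C.$$
Multiply the bounds of Lemma 3, starting from $\Delta_0^2\le4/s_0^2$. ∎

### B.3 Proof of Theorem 3

Let $\ell=J/2$. Take $t_j=0$ for $j<\ell$, and $t_j=1/(J-j)$ for $\ell\le j<J$. Given $C_1$, condition (6) holds for small $c_1$ and large $m$.

Let $E$ be the event that Lemma 4 holds and $\|W_j\|\le C\sqrt m$ for $\ell<j\le J$. The standard bound on Gaussian matrices [23, §4.4] gives $P(E^c)\le e^{-k}/2$. On $E$ we have $h_J=h_J'$, because $t_{J-1}=1$. For $j\ge\ell$ we also have $r_j\le1$ and
$$t_j\Delta_j\le\frac1{J-j}\cdot\frac C{\sqrt\ell}\cdot\frac{J-j}\ell=C\ell^{-3/2}.$$

Steering moves $p'$ by at most $2t_jr_j$. So on $E$, the relative entropy between the two Gaussian laws of $h'$ at step $j$ is
$$\frac{\|W(p'-p^\circ)\|^2}{2(s^\circ)^2}+\frac m2\big(e^{-2t_j\beta_j}-1+2t_j\beta_j\big)\le Cm\,t_j^2\Delta_j^2.$$
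These costs sum to at most $Cm/\ell^2$, which is at most $\epsilon^2$ for large $C_1$.

Now condition on all weights. Each cost is known before the corresponding $\xi$ is drawn. Stop the density $dP'/dP$ just before the total cost would exceed $\epsilon^2$. The stopped law agrees with $P'$ on $E$. By the chain rule and Pinsker's inequality, it is within $\epsilon$ of $P$ in total variation. Hence, given the weights, $P$ and $P'$ are within $\epsilon+P(E^c\mid\text{weights})$.

Average over the weights given $\mathbf H_1,\dots,\mathbf H_J$, and use Lemma 2 and the equality $h_J=h_J'$ on $E$. This gives
$$T\le\epsilon+2P(E^c\mid\mathbf H_1,\dots,\mathbf H_J),$$
and the theorem follows. ∎

## C Proofs of Theorems 1 and 4

### C.1 Notation and Main Idea

For Theorem 1, let $\phi(z)=[z]$ and $d=3$. For Theorem 4, let $\phi=\mathrm{sign}$, with $\mathrm{sign}(0)=0$, and $d=1$. In either case, the event in the theorem implies
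$$\mathrm{adv}(f):=\mathbb E_{\mu_+}\phi(f)-\mathbb E_{\mu_-}\phi(f)\ge\epsilon.$$
The symmetry $v\mapsto-v$ shows that this has probability at most $1/2$. It therefore suffices to prove a probability bound $Ce^{-cz}$ for each of the two summands $z$ separately. For the first summand, we may assume that $L$, $m$ and $N$ exceed a large constant.

Take $J$ from Theorem 3, applied with $\epsilon/64$. Set
$$J'=\min\{L,J\},\qquad k=\Big\lfloor c\min\Big\{L^d,\frac m{J'\log^2m}\Big\}\Big\rfloor,$$
with $c$ small. Then (6) holds for $J'$. Treating $m\le L^5$ and $m>L^5$ separately gives
$$k\ge c\,\min\{L^d,\ m/L+\sqrt m\}/\log^2(2L).\tag{8}$$

### C.2 Lemmas

**Lemma 5.** *Let $\mathcal F$ be generated by all preactivations and outputs of at most $k$ fixed inputs. If $x,x'$ have distance at least $\delta$ from their span, then*
$$\mathbb E\Big(\mathbb E\big(\phi(f(x))-\phi(f(x'))\mid\mathcal F\big)-\frac\epsilon8\Big)_+\le Ce^{-k}.$$

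*Proof.* The increments of $\log\|x_j\|$ are fluctuations. By (7), $|\log\|x_{J'}\||\le\epsilon/64$ except with probability $e^{-k}$, and likewise for $x'$. For $\lambda>0$ we have $|\phi(\lambda z)-\phi(z)|\le|\log\lambda|$. It is therefore enough to prove the bound for $f(x)/\|x_{J'}\|$ and $f(x')/\|x'_{J'}\|$, with $\epsilon/16$ in place of $\epsilon/8$.

If $L\ge J$, these are the same function of the later weights and of $x_J/\|x_J\|$ or $x_J'/\|x_J'\|$. The later weights are independent of the first $J$ layers. So Theorem 3 and Jensen's inequality give the claim.

If $L<J$, use the coupling without steering, so that $P'=P$. Treat $v^\top$ as a layer with one row. As in Lemma 2, the normalized outputs are represented by
$$o=\frac{v^\top p+s\xi}{\sqrt{1+s^2}},\qquad o'=\frac{v^\top p'+s'\xi}{\sqrt{1+s'^2}},\qquad\xi\sim\mathcal N(0,1).$$
Except with probability $Ce^{-k}$, Lemma 4 and Gaussian tails give
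$$s\le C/L,\qquad\Delta\le C/\sqrt L,\qquad|v^\top(p-p')|\le2\sqrt k\,r,\qquad|\xi|\le2\sqrt k.$$
For clipping, $|[o]-[o']|\le C\sqrt{k/L^3}+C/L^2$. For the sign, average over $\xi$ and use
$$\big|\Phi(v^\top p/s)-\Phi(v^\top p'/s')\big|\le|v^\top(p-p')|/s+|\beta|\le C\sqrt{k/L}.$$
In each case the bound is at most $\epsilon/32$, by the choice of $k$. ∎

**Lemma 6.** *For all $m,L\ge1$ and $x,x'\in\mathbb S^{D-1}$,*
$$\mathbb E|f(x)|\le e^{-cL/m},\qquad\mathbb P\big(f(x)>0>f(x')\big)\le Ce^{-cL/m}.$$

*Proof.* The first bound is the known decay of norms [8]. The variable $Y=\|\sigma(g)\|^2/m$, with $g\sim\mathcal N(0,I_m)$, has mean $1$, variance $5/m$ and third central moment $O(m^{-2})$. The inequality
$$\sqrt Y\le1+\frac{Y-1}2-\frac{(Y-1)^2}8+\frac{(Y-1)^3}{16}$$
gives $\mathbb E\sqrt Y\le1-c/m$ for large $m$. Strict concavity gives it for bounded $m$. Finally, $\mathbb E|f(x)|\le(\mathbb E\sqrt Y)^L$.

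For bounded $m$, the second bound follows from $\mathbb P(x_L\ne0)=(1-2^{-m})^L$. Now let $m$ be large. Let $\theta_j\le\pi/2$ be the angle between $x_j$ and $x_j'$ for $j\ge1$, set to $0$ if either vector vanishes. The probability in question is $\mathbb E\theta_L/(2\pi)$. It suffices to prove
$$\mathbb E\big(\sqrt{\theta_{j+1}}\mid\theta_j=\theta\big)\le(1-c/m)\sqrt\theta.\tag{9}$$

The arc joining the two directions has preactivations $h(t)=g_1\cos t+g_2\sin t$ for $|t|\le\theta/2$, where $g_1,g_2$ are independent standard Gaussian vectors. Let $Y(t)$ be the angular speed of $\sigma(h(t))$. Given that $n_+\ge2$ coordinates are active, $Y(t)$ has the law of $\chi_{n_+-1}/\chi_{n_+}$ with independent chi variables. This ratio has mean $1$ and a bounded moment of order $3/2$. Set $Y(t)=0$ if $n_+\le1$.

The speed is even and homogeneous of degree $1$ in $\dot h$, and homogeneous of degree $-1$ in $h$. Polar coordinates give
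$$\mathbb E\,Y(\|\dot h\|^2-\|h\|^2)=2\,\mathbb EY,\qquad\mathbb E\,Y\langle h,\dot h\rangle=0.$$
Let $\bar Y$ be the average of $Y(t)$ over the arc, and let $Z=(\|g_2\|^2-\|g_1\|^2)/m$. Since $mZ=(\|\dot h\|^2-\|h\|^2)\cos2t+2\langle h,\dot h\rangle\sin2t$,
$$\mathbb E(\bar Y-1)Z=\frac{2\,\mathbb EY}m\cdot\frac{\sin\theta}\theta\ge\frac cm.$$
Hölder's inequality gives $\mathbb E(\sqrt{\bar Y}+1)^2Z^2\le C/m$. Cauchy–Schwarz then gives $\mathbb E(\sqrt{\bar Y}-1)^2\ge c/m$. Since $\mathbb E\bar Y\le1$, we conclude that $\mathbb E\sqrt{\bar Y}\le1-c/m$.

We have $\theta_{j+1}\le\theta\bar Y$, unless at some point of the arc one coordinate vanishes while all others are nonpositive. That event has probability at most $m(\theta/\pi)2^{1-m}$. This proves (9). ∎

### C.3 Proofs of the Theorems

Draw $n=\lfloor\min\{k,N\}/2\rfloor$ independent pairs from $\mu_+\otimes\mu_-$, independently of the weights. Let $Z_i\in[-2,2]$ be the difference of $\phi(f)$ on the $i$-th pair. Let $\mathcal F_i$ be generated by the first $i$ pairs, their preactivations and their outputs.

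By Assumption 1, a new pair violates the distance condition of Lemma 5 with probability at most $4/N$. Since $8/N\le\epsilon/16$, Lemma 5 with Jensen's and Markov's inequalities gives
$$\Pr\big(\mathbb E(Z_i\mid\mathcal F_{i-1})>\epsilon/4\big)\le Ce^{-k}.$$
By the Azuma–Hoeffding inequality,
$$\Pr\Big(\frac1n\sum_iZ_i\ge\frac\epsilon2\Big)\le e^{-\epsilon^2n/128}+Cne^{-k}\le Ce^{-cn}.$$

Now fix weights with $\mathrm{adv}(f)\ge\epsilon$. The average of the $Z_i$ is at most $2$ and has mean at least $\epsilon$. It therefore reaches $\epsilon/2$ with probability at least $\epsilon/4$. Hence $\mathbb P(\mathrm{adv}(f)\ge\epsilon)\le Ce^{-cn}$. With (8), this gives the first summand in both theorems.

For the summand $L/m$, apply Lemma 6 and Markov's inequality. In Theorem 1, use $\mathrm{adv}(f)\le\mathbb E_{\mu_+}|f|+\mathbb E_{\mu_-}|f|$. In Theorem 4, use that $\mathrm{err}(f)\le1/2-\epsilon$ implies $\mu_+(f>0)\,\mu_-(f<0)\ge2\epsilon$. ∎

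## D Proof of Theorem 2

### D.1 Notation and Main Idea

We construct a law $Q$ to use in (3). Layer $j$ carries orthonormal vectors $p_j,u_j$, determined by $W_1,\dots,W_j$. They point to the center of the data and along the label signal. Given rates $\lambda_j\in[0,1]$ and independent standard Gaussian matrices $G_j$, set $W_1=G_1$ and
$$W_{j+1}=G_{j+1}\big(I+(e^{2\lambda_j}-1)p_jp_j^\top+(e^{\lambda_j}-1)u_ju_j^\top\big).$$
This layer contributes at most $Cm\lambda_j^2$ to $\mathrm{KL}(Q\|\mathbb P)$.

Let $\ell=\min\{L,\lfloor\sqrt m/\log^2m\rfloor\}$. Write $g=G_{j+1}p_j$ and $b=G_{j+1}u_j$. Each new frame is obtained by applying Gram–Schmidt to a pair of vectors.

- **First layer.** Use the all-ones vector and $G_1w$. Put $s_1=\sqrt{\pi-1}$.

- **Steps $1\le j<\ell$.** Put $s=e^{-\lambda_j}s_j$ and $s_{j+1}=S(s)$. Use
$$\tilde p=\psi_s(g)/\sqrt m,\qquad\tilde u=\psi_s'(g)\odot b/\sqrt m.$$

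- **Steps $\ell\le j<L$.** Condition $G_{j+1}$ on the event that $g$ has $n_+\ge m/4$ positive coordinates. With $\mathbf D=\mathrm{diag}(\mathbf 1\{g_i>0\})$, use $\mathbf Dg$ and $\mathbf Db$.

The conditioning event has probability at least $1-e^{-m/8}$ and is independent of $\|g\|$ and $b$. It adds at most $2e^{-m/8}$ to the relative entropy of the layer.

Fix $(x,y)$ with $y\langle w,x\rangle\ge\kappa$, and write
$$x_j=\rho_jp_j+t_ju_j+z_j,\qquad z_j\perp p_j,u_j,\qquad\tau_j=\frac{\sqrt{t_j^2+\|z_j\|^2}}{\rho_j}.$$
Below, $o(1)$ refers to $m\to\infty$, uniformly in $x$, $L$ and the rates.

### D.2 Lemmas

**Lemma 7.** *Let $\Sigma=\sum_{j<\ell}\lambda_j$. With $Q$-probability $1-o(1)$, we have $\rho_\ell>0$ and*
$$yt_\ell\ge ce^{\Sigma}\ell^{-3/2},\qquad\|z_\ell\|\le C\sqrt\ell\,yt_\ell,\qquad\tau_\ell\le4e^{-\Sigma}.$$

*Proof.* Let $\eta=\sqrt{\log m/m}$, so that $\ell\eta\log m=o(1)$. Put $q_j=t_j/(\rho_js_j)$. We use (F1) with $k=\log m$ a bounded number of times per layer, for a total failure probability of $o(1)$.

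In the first layer, $\|x_1\|^2$, $\rho_1$ and $t_1$ are within $O(\eta)$ of $1$, $1/\sqrt\pi$ and $\langle w,x\rangle/\sqrt2$. So $\tau_1/s_1=1+O(\eta)$ and $c\le yq_1\le C$.

**Step 1. One layer.** Suppose $\rho_j>0$ and $\tau_j\le2s_j$. Then $x_{j+1}=e^{2\lambda_j}\rho_j\tilde x$, where
$$\tilde x=\sigma(g+sq_jb+G_{j+1}z)/\sqrt m,\qquad z=e^{-2\lambda_j}z_j/\rho_j.$$
Let $\tau^2=s^2q_j^2+\|z\|^2$, so that $\tau/s\le\tau_j/s_j$. Let $\varrho=\varrho(s,\tau)$, $K=\varrho(s,s)$ and $d=\tilde x-\tilde p$. By (F3) and Gaussian integration by parts, the conditional means are
$$\mathbb E\|\tilde x\|^2=1+\tau^2,\qquad\mathbb E\|\tilde p\|^2=\frac{\hat\sigma(K)}K,\qquad\mathbb E\langle\tilde p,\tilde x\rangle=\frac{\hat\sigma(\varrho)}\varrho,$$
$$\mathbb E\|\tilde u\|^2=\hat\sigma'(K),\qquad\mathbb E\langle\tilde u,\tilde p\rangle=0,\qquad\mathbb E\langle\tilde u,d\rangle=sq_j\hat\sigma'(\varrho).$$
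In particular, $\mathbb E\langle\tilde p,d\rangle=O(s^2)$. The coordinates of $\tilde p$, $\tilde u$ and $d/s$ have sub-Gaussian norm $O(m^{-1/2})$. So their inner products are within $O(\eta)$ of their means.

**Step 2. The angle.** We have
$$\tau_{j+1}^2=\frac{\|d\|^2\|\tilde p\|^2-\langle d,\tilde p\rangle^2}{\langle\tilde p,\tilde x\rangle^2}=F^2+O(s^2\eta),\qquad\text{where}\quad1+F^2=\frac{\hat\sigma(K)}{\hat\sigma(\varrho)^2}.$$
Write $S=S(s)$. If $\tau\le s$, then $F\le S$. If $\tau>s$, convexity and $\hat\sigma(\varrho)\ge\varrho$ give $\hat\sigma(K)/\hat\sigma(\varrho)-1\le\hat\sigma'(K)(K/\varrho-1)$. Squaring, and using convexity again for the second inequality,
$$\frac{F^2-S^2}{1+S^2}\le\hat\sigma'(K)\frac{\tau^2-s^2}{1+s^2},\qquad\frac{S^2}{1+S^2}=1-\hat\sigma(K)\ge\hat\sigma'(K)\frac{s^2}{1+s^2}.$$
Dividing gives $F/S\le\tau/s$. Hence
$$\tau_{j+1}/s_{j+1}\le\max\{1,\tau_j/s_j\}+C\eta.$$
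By induction, $\tau_j/s_j\le1+C\ell\eta\le2$ for all $j\le\ell$.

**Step 3. The signal.** Put $\Theta=(\hat\sigma(\varrho)/\varrho)(\hat\sigma(K)/K)^{-1/2}=e^{O(s^2)}$. Step 1 gives
$$\rho_{j+1}=e^{2\lambda_j}\rho_j\,\Theta\,(1+O(\eta)),$$
$$t_{j+1}=e^{2\lambda_j}\rho_j\,\frac{\langle\tilde u,d\rangle-\langle\tilde u,\tilde p\rangle\langle\tilde p,d\rangle/\|\tilde p\|^2}{\sqrt{\hat\sigma'(K)}\,(1+O(\eta))}.$$
Therefore
$$q_{j+1}=\gamma_j\big(q_j(1+O(\eta))+M_j+O(\eta(s+\eta))\big),\qquad\gamma_j=\frac{s\,\hat\sigma'(\varrho)}{S\,\Theta\sqrt{\hat\sigma'(K)}}.$$
Here $\gamma_j$ is determined by the past, and $M_j=\langle\tilde u,d\rangle/(s\hat\sigma'(\varrho))-q_j$ is conditionally centered with variance at most $C/m$. By Lemma 1,
$$\log\gamma_j\ge\Big(1-3+\frac32\Big)c_*s-Cs(s+\ell\eta),\qquad\text{so}\qquad\Gamma_j:=\prod_{i<j}\gamma_i\ge\frac c{\sqrt j}.$$

Divide the recursion by $\Gamma_{j+1}$. The martingale $\sum_jM_j/\Gamma_j$, stopped after the first failure, has variance at most $C\ell^2/m=o(1)$. The additive errors sum to $O(\sqrt\ell\,\eta+\ell^{3/2}\eta^2)=o(1)$. The relative errors sum to $O(\ell\eta)=o(1)$. Doob's inequality and the discrete Gronwall inequality give $q_\ell/\Gamma_\ell=q_1+o(1)$ with probability $1-o(1)$. Thus $yq_\ell\ge c/\sqrt\ell$.

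Finally, $\rho_\ell\ge ce^{2\Sigma}$, and Lemma 1 gives $ce^{-\Sigma}/\ell\le s_\ell\le2e^{-\Sigma}$. The claims follow from $t_\ell=\rho_\ell s_\ell q_\ell$ and $\|z_\ell\|\le\rho_\ell\tau_\ell\le2\rho_\ell s_\ell$. ∎

**Lemma 8.** *Suppose $L>m^{1/4}$ and $m\ge C$. Take $\lambda_j=5\log m/\ell$ for $j<2\ell$, and $\lambda_j=C_3/m$ afterwards, where $C_3$ is a large absolute constant. With $Q$-probability at least $1-\epsilon/16$,*
$$yt_L\ge1,\qquad\|z_L\|\le C\sqrt\ell\,yt_L.$$

*Proof.* Condition on the first $\ell$ layers, on the event of Lemma 7. Since $\Sigma\ge4\log m$, we have $yt_\ell\ge m^3$ and $\tau_\ell\le4m^{-4}$.

**Step 1. The remaining layers act linearly.** At a step $j\ge\ell$, the preactivation is a positive multiple of $g+G_{j+1}z$, where $z\perp p_j$ and $\|z\|\le e^{-\lambda_j}\tau_j$. Let $E_j$ be the event that $|(G_{j+1}z)_i|\le|g_i|/m$ for every $i$. The tail of the Cauchy distribution bounds its conditional failure probability by $m^2\tau_j$.

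On $E_j$ the activation pattern is $\mathbf D$, and
$$\tau_{j+1}\le\frac{e^{-\lambda_j}\tau_j}{1-1/m}\cdot\frac{\chi_{n_+-1}}{\chi_{n_+}},$$
with chi variables that are independent given $n_+$. Their ratio has mean $1$. So the conditional mean of $\tau_{j+1}\mathbf 1_{E_j}$ is at most $(1-1/m)\tau_j$. Summing over the first failure, all $E_j$ hold except with probability $m^3\tau_\ell\le4/m$.

It therefore suffices to study the linear recursion $x_{j+1}=\sqrt{2/m}\,\mathbf DW_{j+1}x_j$.

**Step 2. The linear recursion.** Gram–Schmidt for Gaussian vectors gives
$$t_{j+1}=\sqrt{2/m}\,\big(e^{\lambda_j}\chi_{n_+-1}t_j+\xi\|z_j\|\big),\qquad\|z_{j+1}\|=\sqrt{2/m}\,\chi_{n_+-2}\|z_j\|.$$
Given $n_+$, the two chi variables and $\xi\sim\mathcal N(0,1)$ are independent.

Let $P_j$ be the product of the factors $\sqrt{2/m}\,e^{\lambda_i}\chi_{n_+-1}$ over $\ell\le i<j$. We have
$$\mathbb E\frac m{2(n_+-3)}\le1+\frac Cm,\qquad\mathbb E\frac{n_+-2}{n_+-3}\le1+\frac Cm.$$
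The first bound follows by expanding to second order around $n_+=m/2$. For large $C_3$, these imply
$$\mathbb EP_L^{-2}\le1,\qquad\mathbb E\frac{\|z_j\|^2}{P_j^2}\le\|z_\ell\|^2\exp\Big(-\sum_{\ell\le i<j}\lambda_i\Big).$$
The exponentials sum over $j$ to at most $2\ell$. Hence $t_j/P_j$ is a martingale with total variance at most
$$C\ell\|z_\ell\|^2/m\le C\ell^2t_\ell^2/m=o(t_\ell^2).$$

By Chebyshev's and Markov's inequalities, with probability at least $1-\epsilon/32$,
$$yt_L/P_L\ge yt_\ell/2,\qquad\|z_L\|/P_L\le C\|z_\ell\|,\qquad P_L\ge1/m.$$
The claims follow. ∎

### D.3 Proof of Theorem 2

**Case $L\le m^{1/4}$.** Here $\ell=L$ and $\Psi_0=L^3$. Take all $\lambda_j=0$, and draw $v\sim\mathcal N(\Lambda u_L,I)$ with $\Lambda=CL^{3/2}$. Then $f(x)-\Lambda t_L$ has second moment $1$. By Lemma 7, $Q(yf(x)<1)\le\epsilon/8$ for large $C$ and $m$. The relative entropy is $\Lambda^2/2$, so (3) gives $H_{\rm FF}(\epsilon)\le CL^3$.

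**Case $L>m^{1/4}$.** Use the rates of Lemma 8. We have
$$\mathbb E_Q\|x_L\|^2\le\exp\Big(4\sum_j\lambda_j\Big)(1-e^{-m/8})^{-L}=:\nu^{-2},$$
and $\log(1/\nu)\le C(\log m+L/m)$. Draw
$$v\sim\mathcal N\big(\Lambda u_L,\ I-(1-\nu^2)p_Lp_L^\top\big),\qquad\Lambda=C\sqrt\ell.$$
This costs relative entropy at most $\Lambda^2/2+\log(1/\nu)$.

Given the hidden layers, $f(x)$ is Gaussian with mean $\Lambda t_L$ and variance $t_L^2+\|z_L\|^2+\nu^2\rho_L^2$. Also $\mathbb E_Q\nu^2\rho_L^2\le1$. Lemma 8 gives $Q(yf(x)<1)\le\epsilon/8$ when the constant in $\Lambda$ is large.

By the chain rule,
$$\mathrm{KL}(Q\|\mathbb P)\le C\Big(\frac{m\log^2m}\ell+\frac Lm+\ell+\log m\Big)\le C\Big(\frac mL\log^2m+\sqrt m\log^4m+\frac Lm\Big).$$
In this case $\log m\le4\log L$ and $m/L+\sqrt m\le2\Psi_0$. Applying (3) completes the proof. ∎
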